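# Pointwise selection in the convolution structure density model: the logarithmic price and the threshold for optimal adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive estimation of a bounded density on $\mathbb R^d$ in the convolution structure density model, under $\mathbb L_p$-loss with $1<p<\infty$, over anisotropic Nikol'skii classes with norm indices larger than one. Lepski and Willer conjectured that pointwise selection cannot be optimally adaptive. We prove two versions of this conjecture.

The first concerns direct observations or Laplace-type noise, and piecewise polynomial kernels. Every adaptive procedure that uses only their kernel and variance estimates at the current point loses the full logarithmic factor, throughout the tail and dense zones.

The second holds under two-sided Fourier assumptions on the noise, for any contamination level. We allow the value of the estimator at each point to depend on $D_n$ pilot observations and on arbitrary sample means stored in $O(D_n)$ bits. With two critical surfaces of parameters excluded, such an estimator can be optimally adaptive if and only if $\ln D_n/\ln\ln n\to\infty$.

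## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent vectors in $\mathbb R^d$ with density
$$
\mathfrak p=(1-\alpha)f+\alpha\, f\star g=f\star G,\qquad G=(1-\alpha)\delta_0+\alpha g(x)dx .
$$
The number $\alpha\in[0,1]$ and the probability density $g$ are known. The probability density $f$ is unknown. The values $\alpha=0$ and $\alpha=1$ give direct observations and deconvolution, and the other values give partial contamination.

We fix $p\in(1,\infty)$ and put
$$
\mathcal R_n[\hat f;\mathbb F]=\sup_{f\in\mathbb F}\big(\mathbb E_f\|\hat f-f\|_p^p\big)^{1/p},\qquad \phi_n(\mathbb F)=\inf_{\hat f}\mathcal R_n[\hat f;\mathbb F].
$$
Estimators may be randomized. By convexity this does not change $\phi_n$. We write $\check U(t)=\int U(x)e^{-it\cdot x}dx$, and $|E|$ for the Lebesgue measure of a set $E$.

### 1.1. Adaptive estimation

For $\vartheta=(\vec\beta,\vec r,\vec L,Q)\in(0,\infty)^d\times(1,\infty]^d\times(0,\infty)^d\times(0,\infty)$, let $\mathbb F_\vartheta$ be the set of probability densities bounded by $Q$ in the Nikol'skii class $\mathbb N_{\vec r,d}(\vec\beta,\vec L)$ of Section 2.2. A sequence of estimators is *optimally adaptive* over a set of parameters if $\mathcal R_n[\hat f_n;\mathbb F_\vartheta]=O(\phi_n(\mathbb F_\vartheta))$ for each $\vartheta$ in that set.

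Lepski and Willer (2017b, 2019) choose a bandwidth at each point $x$ by comparing kernel estimates at $x$. In the tail and dense zones their risk bound is a power of $\ln n/n$, with further logarithms in some cases. The lower bound there is the same power of $1/n$. They conjectured that the lower bound is sharp and that no pointwise selection can be optimally adaptive for all parameters.

We prove that their logarithm cannot be removed by any other use of the same statistics, for the kernels and noises specified in Theorem 2. We then allow arbitrary sample means of finite precision, together with a pilot sample. Theorems 3–5 determine how much of this information optimal adaptation requires: no power of $\ln n$ is enough, and anything larger than all these powers is.

### 1.2. Historical notes

*Pointwise selection.* Its use for integrated losses was developed by Lepski, Mammen and Spokoiny (1997), Kerkyacharian, Lepski and Picard (2001) and, for densities on $\mathbb R^d$, Goldenshluger and Lepski (2014). Lepski (2015, Section 4.3) records the conjecture above for direct observations and asks whether an optimally adaptive density estimator exists. The tail zone goes back to Juditsky and Lambert-Lacroix (2004).

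*Lower bounds for adaptation.* At a single point a logarithmic price is unavoidable (Lepski, 1990; Brown and Low, 1996), and we use that change-of-measure argument. It does not by itself give a bound in $\mathbb L_p$. Such a bound needs perturbations at many places at once, and the procedure at $x$ might detect the distant ones.

The closest earlier result is Cai (2008). In the Gaussian sequence model with quadratic loss, he shows that coordinatewise rules cannot adapt and that about $\ln n$ coefficients must be pooled. Block thresholding achieves this on suitable classes (Hall, Kerkyacharian and Picard, 1998; Cai, 1999). A coordinatewise rule does not depend on distant perturbations at all. Our statistics do depend on them, and they are not Gaussian. Propositions 1 and 2 deal with this difficulty.

*Procedures without logarithmic loss.* For Gaussian models see Juditsky (1997), Johnstone and Silverman (2005) and Lepski (2015). For densities with $\vec r=(p,\dots,p)$ see Goldenshluger and Lepski (2011), Comte and Lacour (2013) and Rebelles (2016). Sart (2021) treats densities on an interval. Our estimator combines tensor-product thresholding, as in Neumann (2000), with a calibration inspired by false discovery rate thresholding (Abramovich et al., 2006).

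### 1.3. Assumptions on the function $g$

Put $\vec\mu=0$ if $\alpha<1$. If $\alpha=1$, let $\vec\mu\in(0,\infty)^d$ be given. Set $\Upsilon(t)=\prod_j(1+t_j^2)^{-\mu_j/2}$.

**Assumption 1.** $\inf_t|\check G(t)|/\Upsilon(t)>0$.

**Assumption 2.** For every $S\subseteq\{1,\dots,d\}$, the derivative $\partial_S\check G=(\prod_{j\in S}\partial_j)\check G$ is continuous and $\sup_t|\partial_S\check G(t)|/\Upsilon(t)<\infty$.

Apart from the continuity requirement, these two conditions together are those of Lepski and Willer (2017b) for bounded densities. Theorem 2 uses the following special case.

**Assumption 3.** Either $\alpha=0$, or $\alpha=1$ and $1/\check g(t)=\prod_j\mathcal P_j(it_j)$ for real polynomials $\mathcal P_j$ of degree $\mu_j$. If $\alpha=0$ we put $\mathcal P_j=1$.

This covers products of Laplace laws and of Gamma laws with integer shape.

### 1.4. Lower bound for the minimax $\mathbb L_p$-risk

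Define
$$
\frac1\beta=\sum_j\frac{1+2\mu_j}{\beta_j},\qquad \frac1\omega=\sum_j\frac{1+2\mu_j}{\beta_jr_j},\qquad \rho_0=\frac{\beta}{2\beta+1},\qquad \gamma=\frac1p-\frac{\rho_0}{\omega}.
$$
Let $\beta_0,\omega_0$ be the values of $\beta,\omega$ at $\vec\mu=0$, and let $\tau=\beta_0(1-1/\omega_0)_+$. Put
$$
\rho=\begin{cases}
\dfrac{1-1/p}{1+1/\beta-1/\omega}, & \gamma>\rho_0,\\[2mm]
\rho_0, & 0\le\gamma\le\rho_0,\\[1mm]
\rho_0\,\dfrac{\tau+1/p}{\tau+\rho_0/\omega}, & \gamma<0 .
\end{cases}
$$
The *tail*, *dense* and *sparse* zones are $\{\gamma>\rho_0\}$, $\{0<\gamma<\rho_0\}$ and $\{\gamma<0\}$. Their union is denoted by $\Theta$. Thus $\Theta$ omits the two surfaces $\gamma=0$ and $\gamma=\rho_0$.

**Theorem 1** (Lepski and Willer, 2017a; see 2017b, Theorem 2). *Under Assumptions 1 and 2, for every $\vartheta\in\Theta$ there is $c>0$ such that, for large $n$, $\phi_n(\mathbb F_\vartheta)\ge cn^{-\rho}$ if $\gamma>0$, and $\phi_n(\mathbb F_\vartheta)\ge c(\ln n/n)^\rho$ if $\gamma<0$.*

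## 2. Pointwise rules and adaptation over anisotropic Nikol'skii classes

### 2.1. Two classes of rules

Let $K(x)=\prod_j\mathcal K(x_j)$ and $K_{\vec h}=K(\cdot/\vec h)/\prod_jh_j$, where $\vec h\in\mathcal H^d$ and $\mathcal H=\{e^k:k\in\mathbb Z\}$. Define $M_{\vec h}$ by $\check M_{\vec h}(t)=\check K_{\vec h}(t)/\check G(-t)$, and put
$$
\hat f_{\vec h}(x)=\frac1n\sum_iM_{\vec h}(Z_i-x),\qquad \hat\sigma^2_{\vec h}(x)=\frac1n\sum_iM^2_{\vec h}(Z_i-x).
$$

**Definition 1.** A *pointwise rule with kernel $K$* is an estimator
$$
\hat f(x)=\Psi_n\big(x,(\hat f_{\vec h}(x),\hat\sigma^2_{\vec h}(x))_{\vec h\in\mathcal H^d}\big),
$$
where $\Psi_n$ is any measurable map.

The rule of Lepski and Willer has this form. So has every other selection or aggregation based on these statistics.

**Definition 2.** Let $0\le J\le D$ be an integer, and let $\Gamma$ be a finite abelian group with $\ln\operatorname{card}\Gamma\le D$. Put $\mathcal Z=(Z_1,\dots,Z_J,\xi)$, where $\xi$ is independent of the sample. A *rule of order $D$* is an estimator
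$$
\hat f(x)=\Psi_n\Big(x,\mathcal Z,\sum_{i>J}\Phi_n(x,\mathcal Z,Z_i)\Big),
$$
where $\Psi_n$ and the $\Gamma$-valued map $\Phi_n$ are measurable.

Suppose that $\hat f(x)$ is a function of $N$ sample means whose summands are stored in fixed-point form with $b$ bits. Then its order is $O(N(b+\ln n))$. With polylogarithmic precision, the following procedures therefore have polylogarithmic order:

- pointwise selection among polylogarithmically many linear estimators, with arbitrary kernels;
- block thresholding with compactly supported wavelets, polylogarithmically many levels and blocks of polylogarithmic size.

For arbitrary summands some limit on precision is necessary. A function with rationally independent values on the cells of a partition encodes the whole histogram in one real sum.

### 2.2. Anisotropic Nikol'skii classes

Let $\Delta_{y,j}U=U(\cdot+y\mathbf e_j)-U$. The class $\mathbb N_{\vec r,d}(\vec\beta,\vec L)$ consists of the functions $U$ such that, for each $j$ and some integer $l_j>\beta_j$,
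$$
\|U\|_{r_j}\le L_j,\qquad \|\Delta^{l_j}_{y,j}U\|_{r_j}\le L_j|y|^{\beta_j}\quad\text{for all }y\in\mathbb R.
$$
We also use the Cauchy densities
$$
\mathfrak c_R(x)=\prod_j\frac{R}{\pi(R^2+x_j^2)},\qquad \mathfrak C=\{\mathfrak c_R:R\ge1\}.
$$
For any $\vec\beta,\vec r$ we have $\mathfrak C\subset\mathbb F_\vartheta$ if $\vec L,Q$ are large. For any $\vartheta$ we have $\mathfrak c_R\in\mathbb F_\vartheta$ if $R$ is large.

### 2.3. Construction of the estimator

Let Assumption 1 hold. Let $\check\Lambda_0$ be smooth, real and even, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For $m\ge1$ put $\check\Lambda_m(t)=\check\Lambda_0(2^{-m}t)-\check\Lambda_0(2^{1-m}t)$. For a *level* $k\in\{0,1,\dots\}^d$ put
$$
\Lambda_k=\bigotimes_j\Lambda_{k_j},\quad f_k=\Lambda_k\star f,\quad |k|=\sum_jk_j,\quad V_k=2^{-|k|},\quad W_k=2^{|k|+2k\cdot\vec\mu}.
$$
Define $w_k$ by $\check w_k(t)=c_GV_k2^{-k\cdot\vec\mu}\check\Lambda_k(t)/\check G(-t)$. Let $b_k=|w_k|$ if $\alpha<1$, and $b_k=w_k^2$ if $\alpha=1$. We choose $c_G>0$ so small that
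$$
w_k^2\le b_k\le1,\qquad \|b_k\|_1\le V_k,\qquad \|\check w_k\|_\infty\le V_k. \tag{2.1}
$$
This is possible by Fourier inversion and Plancherel's identity. For $\alpha<1$ we also use Wiener's lemma, by which $1/\check G$ is the transform of a finite measure.

Fix a pilot size $J$ and put $n'=n-J$. Let $\tilde Y_k(x)$ and $\tilde N_k(x)$ be the sums
$$
Y_k(x)=\sum_{i>J}w_k(Z_i-x),\qquad N_k(x)=\sum_{i>J}b_k(Z_i-x),
$$
with each summand rounded towards zero to a multiple of $1/n$. With $a_k=2^{k\cdot\vec\mu}/(c_Gn'V_k)$ we have $a_k\mathbb E_fY_k=f_k$.

Let $\mathcal U=\{1,2,4,\dots,u_*\}$, where $u_*$ is the least power of two above $C_*\ln n$. For $u\in\mathcal U$ and $t\in\{1,2,4,\dots\}$ set
$$
\mathcal E_k(t,u)=\big\{x:\ |\tilde Y_k(x)|\ge3t,\ \ 100u(\tilde N_k(x)+u)\le t^2\big\}.
$$
This set is empty unless $10u\le t\le n$.

Call $k$ *fine* if $J>0$ and $|k|\ge(\ln n)^{2/3}$. For fine $k$, draw independent $\xi_{k,i}$ with density $b_k/\|b_k\|_1$, and put
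$$
\hat\Pi_k(E)=\frac{\|b_k\|_1}{V_kJ}\sum_{i\le J}1_E(Z_i-\xi_{k,i}),\qquad \kappa(u)=C_0e^{-\sqrt u}+J^{-1/3}.
$$
A pair $(t,u)$ is *active* if $u=u_*$, or if $k$ is fine and $\hat\Pi_k(\mathcal E_k(t,u))\ge\kappa(u)$. Let $\mathcal A_k$ be the union of the sets $\mathcal E_k(t,u)$ over active pairs. The estimator is
$$
\hat f^{(J)}=\sum_{k:\,W_k\le n}\tilde f_k,\qquad \tilde f_k=a_k\tilde Y_k1_{\mathcal A_k}.
$$
Here $C_0$ is a large absolute constant, and $C_*$ is a large constant depending only on $p$.

The value $\hat f^{(J)}(x)$ uses two rounded sums per level, evaluated at $x$ and at $J$ pilot points. Hence $\hat f^{(J)}$ has order $O((J+1)\ln^{d+1}n)$.

### 2.4. Main results

#### 2.4.1. The price of pointwise selection

The lower bounds concern estimators satisfying
$$
\mathcal R_n[\hat f;\mathfrak C]\le n^{-\rho-\varepsilon}. \tag{2.2}
$$
This is a weak consequence of adaptivity. When $\gamma>0$, multiplying $\vec\beta$ by a number slightly larger than one increases $\rho$ strictly. So (2.2) holds for some $\varepsilon>0$ and large $n$ if $\hat f$ attains the right exponent on one such smoother class containing $\mathfrak C$.

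**Theorem 2.** *Let Assumption 3 hold. Let $\mathcal K$ be compactly supported and piecewise polynomial with finitely many pieces, and of class $C^{\max_j\mu_j}$ if $\alpha=1$. Fix $\vartheta$ with $\gamma>0$, and $\varepsilon>0$. There is $c>0$ such that, for large $n$, every pointwise rule with kernel $K$ satisfying (2.2) has*
$$
\mathcal R_n[\hat f;\mathbb F_\vartheta]\ge c\,(\ln n/n)^{\rho}.
$$

**Theorem 3.** *Let Assumption 2 hold and let $1\le D_n=n^{o(1)}$. Fix $\vartheta$ in the dense zone, and $\varepsilon>0$. There is $c>0$ such that, for large $n$, every rule of order $D_n$ satisfying (2.2) has*
$$
\mathcal R_n[\hat f;\mathbb F_\vartheta]\ge c\,(\ln n/n)^{\rho}\,(D_n\ln n)^{-\gamma}.
$$

#### 2.4.2. The threshold for optimal adaptation

Put $\bar\gamma=\min(\gamma_+,\rho)$.

**Theorem 4.** *Let Assumption 1 hold and let $\vartheta\in\Theta$. There is $C$ such that, for large $n$, $\mathcal R_n[\hat f^{(0)};\mathbb F_\vartheta]\le C(\ln n/n)^\rho$ and*
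$$
\mathcal R_n[\hat f^{(J)};\mathbb F_\vartheta]\le Cn^{-\rho}\big\{1+(\ln n)^\rho J^{-\bar\gamma/3}\big\}\qquad\text{if }\ \ln^4n\le J\le e^{\sqrt{\ln n}} .
$$

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $D_n\ge1$. There is a sequence of rules of order $D_n$ that is optimally adaptive over $\Theta$ if and only if*
$$
\frac{\ln D_n}{\ln\ln n}\to\infty .
$$

We add three comments.

$1^0$. Theorems 1 and 4 give $\phi_n(\mathbb F_\vartheta)\asymp n^{-\rho}$ in the tail and dense zones. Therefore, in the setting of Theorem 2, no pointwise rule is optimally adaptive on either zone.

$2^0$. Lepski and Willer (2017b, Theorem 3) attain $(\ln n/n)^\rho$ in the dense zone, and in the tail zone when $d=1$, with kernels of sufficiently high order. Theorem 2 is thus sharp in these cases. For $d>1$ their tail bound has an extra logarithmic factor, and they ask whether anisotropy makes it necessary. The bound for $\hat f^{(0)}$ shows that it is not necessary, even without a pilot sample.

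$3^0$. By Theorem 4, polylogarithmic order suffices on any part of the dense zone where $\gamma$ is bounded away from zero. The obstruction in Theorem 5 comes from classes near the sparse zone, whose rough parts can be too rare to affect a small number of sample means.

#### 2.4.3. Open problems

We do not determine the minimax risk on the surfaces $\gamma=0$ and $\gamma=\rho_0$. For $0<\alpha<1$, and for kernels that are not piecewise polynomial, our lower bound needs finite precision. Finally, the sufficiency part of Theorem 5 uses the pilot sample, and we do not prove that it can be omitted.

## 3. Proof of Theorems 2–5

Constants $c,C$ may change from line to line. They do not depend on $n$, $x$, $k$, $J$ or the particular $f\in\mathbb F_\vartheta$. We write TV for total variation distance and KL for Kullback–Leibler divergence.

### 3.1. Auxiliary statements

The first two propositions show that sums are insensitive to certain changes of the sampling density. The full sample may detect these changes easily.

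**Proposition 1.** *Let $\Phi$ be the vector of nonconstant monomials of degree at most $\ell\ge1$ in each variable. Let $q_1,q_2\ge c_\circ>0$ be densities on $[0,1]^d$. Assume that $\int\Phi q_1=\int\Phi q_2$ and that $|\int\varphi(q_1-q_2)|\le\delta$ for all 1-Lipschitz $\varphi$. Then the laws of $\sum_{i\le N}\Phi(X_i)$ under i.i.d. sampling from $q_1$ and from $q_2$ are at TV distance at most $C(\sqrt\delta+e^{-cN})$. The constants depend only on $d,\ell,c_\circ$.*

**Proposition 2.** *Let $\Gamma$ be a finite abelian group with $\ln\operatorname{card}\Gamma\le D$, and let $\Phi:\mathbb R^d\to\Gamma$ be measurable. Let $T_q$ be the law of $\sum_{i\le N}\Phi(X_i)$ under i.i.d. sampling from a density $q$. Let $v$ be a random function with finitely many possible values such that, for some $\varsigma\le1/2$,*
$$
\int v=0,\qquad |v|\le\varsigma q,\qquad \mathbb E\Big|\int v\eta\Big|^2\le\frac\varsigma N\int|\eta|^2q\quad\text{for all bounded }\eta .
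$$
*Then $\mathbb E\,\mathrm{TV}(T_{q+v},T_q)\le e^{-N/8}+5\sqrt{\varsigma D}$.*

For the upper bound put $s_k(A)=|\{|f_k|\ge A\}|$ and
$$
\mathcal S_k(\delta,\kappa)=\sum_{A\in2^{\mathbb Z}:\ A^2\le\delta W_k}A^p\min\big\{s_k(A),\ \kappa\delta W_kA^{-2}\big\}.
$$
Let $\kappa_k(u)=1\wedge\kappa(u)$ if $k$ is fine, and $\kappa_k(u)=1$ otherwise.

**Proposition 3.** *In the setting of Theorem 4, for $f\in\mathbb F_\vartheta$ and $W_k\le n$,*
$$
\mathbb E_f\|\tilde f_k-f_k\|_p^p\le C\sum_{u\in\mathcal U}\mathcal S_k\big(Cu/n,\kappa_k(u)\big)+Cn^{-p}.
$$

**Lemma 1.** *For $\vartheta\in\Theta$, $f\in\mathbb F_\vartheta$, $\delta>0$ and $0<\kappa\le1$, we have $\sum_k\mathcal S_k(\delta,\kappa)^{1/p}\le C\delta^\rho\kappa^{\bar\gamma}$.*

### 3.2. Special family of densities

Let $\kappa=1$ for Theorem 2, and $\kappa=1/(D_n\ln n)$ for Theorem 3. Given $A>0$ and $R\ge1$, put
$$
s=\kappa R^d,\qquad h_j=(C_1As^{1/r_j})^{1/\beta_j},\qquad V=\prod_jh_j,
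$$
$$
\lambda^2=nR^dA^2\prod_jh_j^{1+2\mu_j}=C_1^{1/\beta}\,nR^dA^{2+1/\beta}s^{1/\omega}.
$$
If $\gamma\le\rho_0$, let $R$ be a large constant. If $\gamma>\rho_0$, let $R^d=c_1/A$. In both cases determine $A$ by $\lambda^2=c_2\ln n$. The constant $C_1$ is large, $c_1$ is small, and the small constant $c_2$ is chosen last. Then
$$
As^{1/p}\asymp(\ln n/n)^\rho\kappa^\gamma. \tag{3.1}
$$
Since $r_j>1$ and $\kappa=n^{-o(1)}$, both $A$ and the $h_j$ tend to zero polynomially fast. For large $n$ we have $V\le s$ and $A\le c_1R^{-d}$.

Fix an integer $\ell\ge1\vee\max_j\mu_j$. For Theorem 2 we also require $\ell\ge2\deg\mathcal K$. Let $\psi$ be the $d$-fold tensor power of a nonzero smooth function, supported in $(0,1)$ and orthogonal to polynomials of degree at most $\ell$. Put
$$
\tilde\psi=\prod_jh_j^{\mu_j}\mathcal P_j(h_j^{-1}\partial_j)\,\psi\ \ \text{ for Theorem 2},\qquad \tilde\psi=\psi\ \ \text{ for Theorem 3}.
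$$
In the first case $\tilde\psi$ converges, with all derivatives, to a nonzero multiple of $\partial^{\vec\mu}\psi$. So in both cases $\int\tilde\psi=0$, each derivative of $\tilde\psi$ is bounded uniformly in $n$, and $|\tilde\psi|\ge2c_0$ on a set of measure at least $c_0>0$.

The *cells* are the boxes $\vec h(m+[0,1]^d)$, $m\in\mathbb Z^d$, contained in $[0,R]^d$. Set
$$
U_m(x)=A\tilde\psi(x/\vec h-m),\qquad f_\epsilon=\mathfrak c_R+\sum_m\epsilon_mU_m .
$$
The $\epsilon_m$ are independent, equal to $\pm1$ with probability $\kappa/2$ each, and zero otherwise. Every $f_\epsilon$ is a probability density if $c_1$ is small.

Suppose that at most $9s/V$ of the $\epsilon_m$ are nonzero. Then $U=\sum\epsilon_mU_m$ satisfies $\|\partial_j^lU\|_{r_j}\le C_lAs^{1/r_j}h_j^{-l}$. For $l=\lfloor\beta_j\rfloor+1$ this gives
$$
\|\Delta_{y,j}^lU\|_{r_j}\le CAs^{1/r_j}(1\wedge|y|/h_j)^l\le (C/C_1)|y|^{\beta_j}.
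$$
Hence $f_\epsilon\in\mathbb F_\vartheta$ for large $C_1$, $R$ and $n$. By Markov's inequality,
$$
\mathbb P(f_\epsilon\notin\mathbb F_\vartheta\mid\epsilon_m\ne0)\le1/8. \tag{3.2}
$$

Let $\mathfrak p_0=\mathfrak c_R\star G$ and $P_0=\mathfrak p_0^{\otimes n}$. Restricting the convolution to a fixed ball of positive $G$-measure shows that
$$
c\,\mathfrak c_R\le\mathfrak p_0\le R^{-d}. \tag{3.3}
$$
Both theorems follow from the next property.

**(P)** *For each $x$ in a cell $m$, there is a law $\bar P_x$ of the sample with $\mathrm{KL}(\bar P_x\|P_0)\le C(\lambda^2+1)$, where $C$ does not depend on $c_2$. The laws of $\hat f(x)$ under $\bar P_x$ and under $\mathbb E[\mathbb P_{f_\epsilon}\mid\epsilon_m\neq0]$ are at TV distance at most $1/4$.*

To see this, let $\mathcal X=\bigcup_m\{|U_m|\ge2c_0A\}$, so that $|\mathcal X|\ge cR^d$. Let $E_x=\{|\hat f(x)-\mathfrak c_R(x)|>c_0A\}$. By (2.2) and (3.1),
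$$
\int P_0(E_x)dx\le(c_0A)^{-p}n^{-p(\rho+\varepsilon)}\le R^dn^{-p\varepsilon+o(1)}.
$$
So $P_0(E_x)\le n^{-\varepsilon}$ on at least half of $\mathcal X$. At such points, for small $c_2$,
$$
\bar P_x(E_x)\le\frac{\mathrm{KL}(\bar P_x\|P_0)+\ln2}{\varepsilon\ln n}\le\frac14 .
$$
Condition on $\epsilon_m\ne0$. By (P) and (3.2), with probability at least $3/8$ we have $f_\epsilon\in\mathbb F_\vartheta$ and $E_x$ fails. In that case $|\hat f(x)-f_\epsilon(x)|\ge c_0A$. Integration in $x$ gives
$$
\mathcal R_n[\hat f;\mathbb F_\vartheta]^p\ge c\kappa R^dA^p=cA^ps,
$$
and (3.1) yields the asserted bounds.

### 3.3. Proof of Theorem 2

Put $B=A\prod_jh_j^{\mu_j}\le c_1R^{-d}$. By Assumption 3, the observations have density $\mathfrak p_0+v_\epsilon$, where
$$
v_\epsilon(z)=B\sum_m\epsilon_m\psi(z/\vec h-m).
$$
We fix $x$ and verify (P).

$1^0$. *A partition.* In direction $j$, cut $[0,R]$ at the points $x_j+ae^k$, where $k\in\mathbb Z$ and $a$ runs through $0,\pm1$ and the knots of $\mathcal K$. Apart from two end intervals, the resulting lengths run through finitely many geometric progressions of ratio $e$. Hence at most $C$ intervals have length in any range $[y,ey)$.

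Call a product $I$ of such intervals a *box*. We have $M_{\vec h'}=\prod_j\mathcal P_j(-\partial_j)K_{\vec h'}$ for every $\vec h'\in\mathcal H^d$. So on each box, $M_{\vec h'}(\cdot-x)$ and its square are polynomials of degree at most $\ell$ in each variable. Put
$$
y_j=|I_j|/h_j,\qquad y_I=\max_jy_j,\qquad n_I=n\int_I\mathfrak p_0 .
$$
For a large constant $y_0$ we distinguish three types of boxes:

- type 1, if $y_I\le y_0$ or $\prod_jy_j\le1/y_I$;
- type 2, if the box is not of type 1 and $n_I<y_I^{1/4}$;
- type 3, otherwise.

The total volume of the boxes of type 1 is at most
$$
CV\Big(y_0^d+\sum_{i\ge0}\sum_{i'\ge i}(1+i')^de^{-i'}\Big)\le Cy_0^dV. \tag{3.4}
$$
Here we grouped the boxes with $y_I\asymp e^i$ and $\prod y_j\asymp e^{-i'}$. For the other boxes all $y_j$ lie in $[y_I^{-d},y_I]$. Thus
$$
\#\{I\text{ of type 2 or 3}:\ e^i\le y_I<e^{i+1}\}\le C(1+i)^d. \tag{3.5}
$$

$2^0$. *Projection.* Let $\mathrm{pr}_I$ be the orthogonal projection of $\mathbb L_2(I)$ onto the polynomials just described. If one side of a cell is contained in the corresponding $I_j$, that cell contributes zero to $\mathrm{pr}_Iv_\epsilon$, by the vanishing moments of $\psi$. So at most $2^d$ cells contribute. Equivalence of norms on the polynomial space gives
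$$
\|\mathrm{pr}_Iv_\epsilon\|_\infty\le CB\prod_j(1\wedge y_j^{-1}). \tag{3.6}
$$
Consequently
$$
\sum_I\|\mathrm{pr}_Iv_\epsilon\|_2^2\le CB^2V\sum_I\prod_j(y_j\wedge y_j^{-1})\le CB^2V. \tag{3.7}
$$
Let $\bar v_\epsilon=\mathrm{pr}_Iv_\epsilon$ on boxes of type 3, and $\bar v_\epsilon=v_\epsilon$ elsewhere. For small $c_1$, both $|v_\epsilon|$ and $|\bar v_\epsilon|$ are at most $\mathfrak p_0/2$. Define $\bar P_x=\mathbb E(\mathfrak p_0+\bar v_\epsilon)^{\otimes n}$.

$3^0$. *Total variation.* Fix $\epsilon$. The densities $\mathfrak p_0+v_\epsilon$ and $\mathfrak p_0+\bar v_\epsilon$ agree outside the boxes of type 3. On each of these boxes they have the same mass and the same polynomial moments. Moreover, $\hat f(x)$ is a function of the observations outside these boxes, and of the counts and monomial sums inside them.

Rescale a box $I$ of type 3 to the unit cube. By (3.3), the two conditional densities are bounded below by a constant. In a direction with $y_j=y_I$, the rescaled $v_\epsilon$ has a primitive bounded by $CB/y_I$. Integration by parts and (3.6) show that Proposition 1 applies with $\delta=C/y_I$.

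The count in $I$ is binomial with mean at least $n_I/2\ge y_I^{1/4}/2$. Conditioning on the counts, we bound the TV distance between the two laws of $\hat f(x)$ by
$$
C\sum_{I\text{ of type 3}}\big(y_I^{-1/2}+\exp(-cy_I^{1/4})\big).
$$
By (3.5) this is at most $1/4$ for large $y_0$, independently of $c_2$. The bound is preserved by averaging over $\epsilon$.

$4^0$. *Divergence.* We use the second moment method for mixtures (Ingster and Suslina, 2003). If $\epsilon'$ is an independent copy of $\epsilon$, then
$$
\mathrm{KL}(\bar P_x\|P_0)\le\ln\int\frac{(d\bar P_x)^2}{dP_0}\le\ln\mathbb E\exp\Big(n\int\frac{\bar v_\epsilon\bar v_{\epsilon'}}{\mathfrak p_0}\Big).
$$
By (3.3), (3.4) and (3.7), the boxes of types 1 and 3 contribute at most $CnR^dB^2V=C\lambda^2$ to the exponent. The boxes of type 2 contribute $\sum_m\epsilon_m\epsilon'_md_m$, where
$$
0\le d_m\le\sum_{I\text{ of type 2}}n_{I,m},\qquad n_{I,m}=n\int_{I\cap\text{cell }m}\mathfrak p_0 .
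$$
For each $I$ we have $\sum_mn_{I,m}\le n_I$ and $\max_mn_{I,m}\le Cn_I/y_I$. By the triangle inequality in $\ell_2$ and (3.5),
$$
\Big(\sum_md_m^2\Big)^{1/2}\le C\sum_{I\text{ of type 2}}n_Iy_I^{-1/2}\le C\sum_{I\text{ of type 2}}y_I^{-1/4}\le C .
$$
Since $\mathbb E\exp(\sum\epsilon_m\epsilon_m'd_m)\le\exp(\sum d_m^2/2)$, property (P) follows. ∎

### 3.4. Proof of Theorem 3

Here $R$ is a constant. Put $v_m=U_m\star G$. We first show that, for all real $(z_m)$,
$$
\int\frac{(\sum_mz_mv_m)^2}{\mathfrak p_0}\le\frac{C\lambda^2}{n}\sum_mz_m^2. \tag{3.8}
$$
Let $U=\sum z_mU_m$. By (3.3), $1/\mathfrak p_0\le C\prod_j(1+x_j^2)$. By Plancherel's identity and Assumption 2, the left side of (3.8) is at most
$$
C\sum_S\int|\partial_S\check U|^2\Upsilon^2\le C\prod_jh_j^{2\mu_j}\sum_{S,S'}\int|\partial_S\check U(t)|^2\prod_{j\in S'}|h_jt_j|^{-2\ell}dt ,
$$
where $S,S'$ run through the subsets of $\{1,\dots,d\}$.

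Each function $(\prod_{j\in S}x_j)U_m$ has vanishing moments up to order $\ell-1$ in every variable. It therefore equals $\prod_{j\in S'}(h_j\partial_j)^\ell$ applied to a function supported in the same cell and bounded by $CA$. The cells are disjoint, so each integral above is at most $CA^2V\sum z_m^2$. This proves (3.8).

For $x$ in the cell $m$, put $q_\pm=\mathfrak p_0\pm v_m$ and $\bar P_x=(q_+^{\otimes n}+q_-^{\otimes n})/2$. By (3.8), $\mathrm{KL}(\bar P_x\|P_0)\le C\lambda^2$.

Let $q$ be either of $q_\pm$, and let $v=\sum_{m'\ne m}\epsilon_{m'}v_{m'}$. Since $\sum|U_{m'}|\le CA\mathfrak c_R$, we have $q\ge\mathfrak p_0/2$ and $|v|\le CAq$. The dual form of (3.8) gives
$$
\mathbb E\Big|\int v\eta\Big|^2=\kappa\sum_{m'\ne m}\Big|\int v_{m'}\eta\Big|^2\le\frac{C\kappa\lambda^2}{n}\int|\eta|^2q .
$$
As $AD_n\to0$, Proposition 2 applies with $N=n-J$ and $\varsigma=C\kappa\lambda^2=Cc_2/D_n$.

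Replacing the law of the pilot observations by $q^{\otimes J}$ costs at most $CAD_n=o(1)$ in total variation. After this replacement $\mathcal Z$ is independent of $v$. We condition on $\mathcal Z$ and apply Proposition 2 to $\Phi_n(x,\mathcal Z,\cdot)$. The distance in (P) is at most $C\sqrt{c_2}+o(1)$, which is below $1/4$ for small $c_2$. ∎

### 3.5. Proof of Theorem 4

The partial sums of $\sum f_k$ over cubes converge to $f$ in $\mathbb L_p$. Also $\|f_k\|_1+\|f_k\|_\infty\le C$. Thus $s_k(A)\le C/A$, and $s_k(A)=0$ for $A>C$. It follows that $\|f_k\|_p^p\le C\mathcal S_k(C/n,1)$ when $W_k>n$. By Lemma 1, the omitted levels contribute $O(n^{-\rho})$.

By Minkowski's inequality and Proposition 3, the other levels contribute at most
$$
C\sum_{u\in\mathcal U}\sum_k\mathcal S_k\big(Cu/n,\kappa_k(u)\big)^{1/p}+Cn^{-1}\ln^dn .
$$
For $J=0$, Lemma 1 bounds this by $C(\ln n/n)^\rho$. For $J>0$, it bounds the contribution of the fine levels by
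$$
C\sum_{u\in\mathcal U}(u/n)^\rho\kappa(u)^{\bar\gamma}\le Cn^{-\rho}\{1+(\ln n)^\rho J^{-\bar\gamma/3}\}.
$$
On the remaining levels $W_k=n^{o(1)}$. With $\delta'=CuW_k/n$, the sum $\mathcal S_k(Cu/n,1)$ is at most
$$
\sum_{A^2\le\delta'}A^p\min(C/A,\ \delta'/A^2)\le n^{-\min(p/2,\ p-1)+o(1)}.
$$
It remains to check that $\rho<\min(1/2,1-1/p)$. Note that $1/\omega<1/\beta$. In the tail zone this gives $\rho<1-1/p$, and $\gamma>\rho_0$ gives $\rho<\rho_0<1/2$. In the other zones $\rho\le\rho_0$ and $1/p\le\rho_0(1+1/\omega)<1-\rho_0$. ∎

### 3.6. Proof of Theorem 5

Suppose that $\ln D_n/\ln\ln n\to\infty$. Take $J=\lfloor\sqrt{D_n}\wedge e^{\sqrt{\ln n}}\rfloor$. For large $n$ the estimator $\hat f^{(J)}$ has order $D_n$, and $J$ exceeds every fixed power of $\ln n$. Theorems 1 and 4 show that it is optimally adaptive over $\Theta$.

Conversely, suppose that $D_n\le(\ln n)^a$ along a subsequence. Take all $r_j$ equal to some $r\in(1,p)$. Then
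$$
\gamma=\frac1p-\frac1{r(2\beta+1)} .
$$
Choose $\vec\beta$ so that $\beta$ is slightly above $(p/r-1)/2$ and $0<(a+1)\gamma<\rho_0$. This parameter lies in the dense zone.

Theorem 4 bounds the minimax risk on this class and on a slightly smoother class containing $\mathfrak C$. An optimally adaptive sequence therefore has risk $O(n^{-\rho})$ on $\mathbb F_\vartheta$ and satisfies (2.2). Along the subsequence, Theorem 3 bounds the same risk from below by $cn^{-\rho}(\ln n)^{\rho-(a+1)\gamma}$. This is a contradiction. ∎

## 4. Proofs of Propositions 1, 2 and 3

### 4.1. Proof of Proposition 1

We split off a smooth component, a standard device in limit theorems for total variation (see Bally and Caramellino, 2016). We may assume $c_\circ\le1/2$ and $N\ge1$.

Let $a$ be the dimension of $\Phi$. The vectors $\partial_j\Phi(z)$ span $\mathbb R^a$, since no nonzero combination of the monomials is constant. So $(z_1,\dots,z_a)\mapsto\sum\Phi(z_i)$ is a submersion at some interior point. For uniform $z_i$, the law of this sum therefore dominates $c\varphi^2(y)dy$, for some smooth compactly supported $\varphi$ with $\|\varphi\|_2=1$.

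Write $q_i=c_\circ+(1-c_\circ)\tilde q_i$. By Kantorovich duality there is a coupling $(X,X')$ of $\tilde q_1,\tilde q_2$ with $\mathbb E|X-X'|\le2\delta$. The vector $\Phi(X)-\Phi(X')$ is centred, with second moment at most $C\delta$.

Generate the two samples together. Each index receives a common uniform point with probability $c_\circ$, and a copy of $(X,X')$ otherwise. The difference $\Delta$ of the two sums satisfies $\mathbb E|\Delta|^2\le CN\delta$.

Group the uniform points into blocks of size $a$. Each block sum can be generated so that, with a fixed positive probability, it is drawn from $\varphi^2$. The number $N_1$ of such draws is at least $cN$, except with probability $Ce^{-cN}$.

Condition on everything except these draws. Shifting each draw by $\Delta/N_1$ turns one sum into the other. By subadditivity of the squared Hellinger distance, the conditional TV distance is at most
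$$
\sqrt{N_1}\,\|\varphi(\cdot-\Delta/N_1)-\varphi\|_2\le C|\Delta|/\sqrt{N_1}.
$$
Taking expectations completes the proof. ∎

### 4.2. Proof of Proposition 2

That a random sum of small entropy is almost invariant under translation is an idea from the theory of random walks (Kaimanovich and Vershik, 1983). We combine it with Fourier analysis of the square root of the law.

$1^0$. Let $m=\lfloor N/4\rfloor$ and $S_m=\sum_{i\le m}\Phi(X_i)$, with $X_i\sim q$. Let $r\in\ell_2(\Gamma)$ be the square root of the mass function of $S_m$, and let $r_y=r(\cdot-y)$. By independence and symmetry, the mutual information satisfies
$$
(m+1)\,I(X_{m+1};S_{m+1})\le I(X_1,\dots,X_{m+1};S_{m+1})\le D .
$$
KL dominates the squared Hellinger distance. So the random vector $r_{\Phi(X_{m+1})}$ has mean squared distance at most $4D/N$ from a fixed vector, and its variance obeys the same bound.

By Plancherel's identity there is a probability $\mathfrak m$ on the characters of $\Gamma$ with $\|r_y-r\|_2^2=\sum_\chi\mathfrak m(\chi)|1-\chi(y)|^2$. The variance bound becomes
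$$
\sum_\chi\mathfrak m(\chi)\sigma_\chi^2\le4D/N,\qquad \sigma^2_\chi=\operatorname{Var}_q\chi(\Phi(X)). \tag{4.1}
$$

$2^0$. Fix $v\neq0$ and put $\delta=\int v_+=\int v_-$. Write
$$
q=\tfrac12q+(\tfrac12q-v_-)+v_-,\qquad q+v=\tfrac12q+(\tfrac12q-v_-)+v_+ .
$$
Couple the samples through the two common components. For the third component use independent points $X^\pm\sim v_\pm/\delta$. Let $\Delta$ be the difference of the two sums.

Except with probability $e^{-N/8}$, at least $m$ indices use the first component. Conditioning on everything except $m$ of these points gives
$$
\mathrm{TV}(T_{q+v},T_q)\le e^{-N/8}+\Big(\sum_\chi\mathfrak m(\chi)\,\mathbb E|1-\chi(\Delta)|^2\Big)^{1/2}. \tag{4.2}
$$

$3^0$. Put $\eta=\chi\circ\Phi$, $a=\int\eta q$ and $a_\pm=\mathbb E\eta(X^\pm)$. Then $\chi(\Delta)$ is a product of $N$ independent copies of a variable $\zeta$, which equals $\eta(X^+)\overline{\eta(X^-)}$ with probability $\delta$ and 1 otherwise. With $b=\mathbb E\zeta$ we have
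$$
1-|b|^2\le\mathbb E|1-\zeta|^2\le2\int|v||\eta-a|^2\le2\varsigma\sigma_\chi^2,
$$
$$
|1-b|=\delta\big|1-|a_-|^2+(a_--a_+)\bar a_-\big|\le\varsigma\sigma^2_\chi+\Big|\int v\eta\Big| .
$$
Moreover,
$$
\mathbb E|1-\chi(\Delta)|^2=|1-b^N|^2+1-|b|^{2N}\le N^2|1-b|^2+N(1-|b|^2).
$$
If $N\varsigma\sigma_\chi^2\le1$, these inequalities give
$$
\mathbb E|1-\chi(\Delta)|^2\le2N^2\Big|\int v(\eta-a)\Big|^2+4N\varsigma\sigma_\chi^2 .
$$
Otherwise the same bound holds because its left side is at most 4. The average of the right side over $v$ is at most $6N\varsigma\sigma_\chi^2$. Now (4.1), (4.2) and Jensen's inequality give the result. ∎

### 4.3. Proof of Proposition 3

We drop the index $k$ where possible. In this proof the constants $c$ in $e^{-cu}$ are absolute. Put
$$
\theta=\mathbb EY,\quad \nu=\mathbb EN,\quad \zeta=Y-\theta,\quad \bar\nu=\nu+|\theta|,\quad \mathcal V=n'V_k,\quad \mathfrak s(t)=|\{|\theta|\ge t\}|.
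$$
Rounding changes $Y$ and $N$ by at most 1.

$1^0$. *Reduction.* By (2.1) and $\theta=f_k/a_k$,
$$
\|\nu\|_1\le\mathcal V,\qquad\|\nu\|_\infty\le Q\mathcal V,\qquad \|\theta\|_1+\|\theta\|_\infty\le C2^{-k\cdot\vec\mu}\mathcal V. \tag{4.3}
$$
Fix $C_3$ with $\|\nu\|_\infty+\|\theta\|_\infty\le C_3\mathcal V$, and set
$$
\Sigma(u,\kappa)=\sum_{t\in2^{\mathbb Z}:\ t^2\le2000C_3u\mathcal V}t^p\min\{\mathfrak s(t),\ \kappa u\mathcal V/t^2\}.
$$
Since $a_k^2\mathcal V\asymp W_k/n$, we have $a_k^p\Sigma(u,\kappa)\le C\mathcal S_k(Cu/n,\kappa)$. Also $a_k\le C$. So it suffices to prove
$$
\mathbb E\|\tilde Y1_{\mathcal A}-\theta\|_p^p\le C\sum_{u\in\mathcal U}\Sigma(u,\kappa_k(u))+Cn^{-p}. \tag{4.4}
$$
We call a term *negligible* if it is $O(n^{p+2}e^{-cu_*})$. This is $O(n^{-p})$ for large $C_*$. We use two facts repeatedly.

- (a) Let $H\subset\{|\theta|\ge t,\ t^2\le2000u\bar\nu\}$ and $\int_H\bar\nu\le C\kappa\mathcal V$. Then $t^p|H|$ is at most a constant times the $t$-th term of $\Sigma(u,\kappa)$. The integral condition always holds with $\kappa=1$.
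- (b) $e^{-cu}\Sigma(u,1)\le C\Sigma(u,\kappa_k(u))$.

$2^0$. *Pointwise deviations.* For $|z|\le1/2$ we have $\mathbb Ee^{z\zeta}\le e^{z^2\nu}$, and hence $\mathbb E(\cosh z\zeta-1)\le z^2\nu e^{z^2\nu}$. Apply Markov's inequality with $z=y/(4(\nu+y))$, using $\cosh a-1\ge ca^2e^{a/2}$. This gives
$$
\mathbb P(|\zeta|\ge y)\le C\frac{\nu}{y^2}\exp\Big(-\frac{y^2}{16(\nu+y)}\Big). \tag{4.5}
$$
The same bound holds for $N-\nu$.

Put $y_u=\sqrt{u(\nu+u)}$ and $\mathcal G(u)=\{x:|\zeta|\vee|N-\nu|\le2y_u\}$. By (4.5), $\mathbb P(x\notin\mathcal G(u))\le Ce^{-cu}$. On $\mathcal G(u)$ we have $(\nu+u)/8\le\tilde N+u\le5(\nu+u)$. Therefore
$$
\mathcal E(t,u)\cap\mathcal G(u)\subset\{|\theta|\ge t,\ \nu\le t^2\}, \tag{4.6}
$$
$$
\{|\theta|\ge5t,\ 500u(\nu+u)\le t^2\}\cap\mathcal G(u)\subset\mathcal E(t,u). \tag{4.7}
$$

$3^0$. *Concentration at fine levels.* Let $k$ be fine and put $\Pi(E)=\mathcal V^{-1}\int_E\nu$. For a fixed set $E$, $\hat\Pi(E)$ is an average of $J$ independent variables in $[0,1]$ with mean $\Pi(E)$. Let $\Omega$ be the event that, for all $u\in\mathcal U$ and all dyadic $1\le t\le n$,
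$$
|\hat\Pi(\mathcal E(t,u))-\Pi(\mathcal E(t,u))|\le\kappa(u)/4,\qquad \Pi(\mathcal G(u)^c)\le\kappa(u)/4 .
$$
We claim that $\mathbb P(\Omega^c)$ decreases faster than any power of $n$. The sets $\mathcal E(t,u)$ are independent of the pilot sample. By Hoeffding's inequality, the first condition fails with probability at most $2\exp(-J^{1/3}/8)$, and $J\ge\ln^4n$.

For the second condition take a smooth $\varphi:\mathbb R\to[0,1]$, equal to 0 on $[-1,1]$ and to 1 outside $[-2,2]$. Put $F(\zeta)=\int\varphi(\zeta/y_u)\,d\Pi$. By (4.5), $\mathbb EF(\zeta)\le Ce^{-cu}$. Since $y_u^2\ge\nu$ and $\|w\|_2^2\le V_k$, Taylor's formula gives, for any function $\zeta'$,
$$
F(\zeta'+w(z-\cdot))-F(\zeta')=(a\star w)(z)+O(1/n),
$$
where $a=\varphi'(\zeta'/y_u)\nu/(y_u\mathcal V)$ and $\|a\|_2^2\le C/\mathcal V$.

Apply this with $\zeta'$ equal to $\zeta$ with the $i$-th summand removed. The $i$-th increment of the Doob martingale of $F(\zeta)$ is then the centred version of $(a_i\star w)(Z_i)+O(1/n)$. Here $a_i$ depends only on earlier observations, and $\|a_i\|_2^2\le C/\mathcal V$.

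Recall that $V_k\ge1/n$. The increments are bounded by $Cn^{-1/2}\le C\sqrt{V_k}$. By (2.1) their conditional variances are at most
$$
2Q\|\check w\|_\infty^2\|a_i\|_2^2+Cn^{-2}\le CV_k/n .
$$
Bernstein's inequality for martingales (Freedman, 1975) yields
$$
\mathbb P(F-\mathbb EF>z)\le\exp\Big(-\frac{z^2}{C(V_k+z\sqrt{V_k})}\Big).
$$
For fine $k$ and large $n$ we have $\sqrt{V_k}\le1/J$. With $z=J^{-1/3}/8$ the bound is at most $\exp(-J^{2/3}/C)$. The same argument applies to $N-\nu$, since $\|b\|_2^2\vee\|\check b\|_\infty\le V_k$. As $\Pi(\mathcal G(u)^c)\le F(\zeta)+F(N-\nu)$, the claim follows for large $C_0$.

We always have $|\tilde Y|\le n$ and $|\mathcal A|\le\|Y\|_2^2\le n^2$. So $\Omega^c$ contributes $O(n^{-p})$ to (4.4). If $k$ is not fine, let $\Omega$ be the whole space.

$4^0$. *Decomposition of the error.* Suppose $x\in\mathcal E(t,u)$. If $|\zeta|\le|\theta|$, then $|\theta|\ge1$. If $|\zeta|>|\theta|$, then $|\zeta|\ge t$. Hence
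$$
2^{-p}|\tilde Y1_{\mathcal A}-\theta|^p\le\min(|\theta|,|\zeta|+1)^p+|\theta|^p1_{\mathcal A^c}+\sum_{(t,u)\text{ active}}|\zeta|^p1_{\{|\zeta|\ge t\}\cap\mathcal E(t,u)} .
$$
The first term is at most $C\sum_{t\in2^{\mathbb Z}}t^p1\{|\theta|\ge t,\ |\zeta|+1\ge t\}$. At a point with $|\theta|\ge t$, let $u\ge1$ be the least power of two with $t^2\le4u\bar\nu$. If $u>1$, then $t^2>2u(\nu+t)$. So in all cases (4.5) gives $\mathbb P(|\zeta|+1\ge t)\le Ce^{-cu}$. The points with $u\le u_*$ are handled by (a) and (b). The others contribute at most $Ce^{-cu_*}\|\theta\|_p^p$, which is negligible.

$5^0$. *Discarded points.* The second term is at most $C\sum_{t\in2^{\mathbb Z}}t^p1\{|\theta|\ge5t,\ x\notin\mathcal A\}$. Fix $t$. Partition $\{|\theta|\ge5t\}$ into sets $H_u$, according to the largest $u\in\mathcal U$ with $500u(\nu+u)\le t^2$. Let $H_0$ be the part where there is no such $u$.

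On $H_0$ we have $t^2\le1000\bar\nu$, so these sets contribute $C\Sigma(1,1)$ in total. By (4.7), a point of $H_{u_*}$ is discarded only if it lies outside $\mathcal G(u_*)$. This contribution is negligible.

Let $1\le u<u_*$. Maximality of $u$ gives $t^2\le2000u\bar\nu$ on $H_u$. If $k$ is not fine, apply (a) with $\kappa=1$. If $k$ is fine, there are two cases.

- Suppose $\Pi(H_u)\ge2\kappa(u)$. By (4.7), the pair $(t,u)$ is active on $\Omega$. A point of $H_u$ is then discarded only if it lies outside $\mathcal G(u)$, which has probability at most $Ce^{-cu}$. Apply (a) and (b).
- Suppose $\Pi(H_u)<2\kappa(u)$. Then $\int_{H_u}\bar\nu\le4\kappa(u)\mathcal V$. For $\alpha<1$ this holds because $|\theta|\le\nu$. For $\alpha=1$ it follows from (4.3), because $2^{-k\cdot\vec\mu}=o(J^{-1/3})$ uniformly over fine levels. Apply (a) with $\kappa=\kappa_k(u)$.

$6^0$. *Points retained by mistake.* For $10u\le t$ we claim that
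$$
\mathbb E|\zeta|^p1_{\{|\zeta|\ge t\}\cap\mathcal E(t,u)}\le C\nu t^{p-2}\exp\Big\{-c\Big(u\vee\frac{t^2}{\nu+t}\Big)\Big\}. \tag{4.8}
$$
If $\nu\le t^2/u$, then $t^2/(\nu+t)\ge u/2$, and we sum (4.5) over $y=2^it$, $i\ge0$. If $\nu>t^2/u\ge10t$, then $x\in\mathcal E(t,u)$ forces $N\le\nu/2$. The Cauchy–Schwarz inequality and (4.5) then give the bound $C\nu^{p/2}e^{-c\nu}$, which implies (4.8).

By (4.8), the pairs with $u=u_*$ are negligible. Suppose that a pair with $u<u_*$ is active on $\Omega$. Then $\Pi(\mathcal E(t,u)\cap\mathcal G(u))\ge\kappa(u)/2$, and (4.6) gives
$$
\mathfrak s(t)\ge\tfrac12e^{-\sqrt u}\,\mathcal V/t^2. \tag{4.9}
$$
This condition is deterministic, so we may sum (4.8) over the pairs that satisfy it.

For such a pair $t\le\|\theta\|_\infty$, and so $\nu+t\le C_3\mathcal V$. Let $u'\ge u$ be the least power of two with $t^2\le C_3u'\mathcal V$. By (4.9), the integral of (4.8) is at most
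$$
Ct^{p-2}\mathcal Ve^{-cu'}\le Ce^{-cu'/2}\,t^p\min\{\mathfrak s(t),\mathcal V/t^2\}.
$$
Each pair $(t,u')$ arises from at most $u'$ values of $u$. The terms with $u'>u_*$ are negligible, and (b) bounds the others. This proves (4.4). ∎

## 5. Appendix

### 5.1. Proof of Lemma 1

We use the standard bounds
$$
\|f_k\|_{r_j}\le C2^{-k_j\beta_j},\qquad \|f_k\|_\infty\le CV_k^{-1/r_j}\|f_k\|_{r_j}. \tag{5.1}
$$
The second is Nikol'skii's inequality for band-limited functions. The first is immediate if $k_j=0$. For $k_j\ge1$, note that $|e^{4\pi it/5}-1|\ge2\sin(\pi/5)>1$ when $1/2\le|t|\le2$. Hence $\check\Lambda_1(2t)(e^{4\pi it/5}-1)^{-l}$ is the transform of a function whose $\mathbb L_1$-norm is bounded uniformly in $l$. So $f_k$ is the convolution of $\Delta^{l_j}_{y,j}f$, where $y=(4\pi/5)2^{-k_j}$, with a function of bounded $\mathbb L_1$-norm.

Consider a nonzero term of $\mathcal S_k(\delta,\kappa)$. Let $s$ be the minimum in that term, rounded down to a power of two. In the sparse zone replace $s$ by $s\vee V_k$. We must bound the sum of $As^{1/p}$ over all $(k,A)$.

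By (5.1) and Chebyshev's inequality,
$$
As^{1/r_j}\le C2^{-k_j\beta_j},\qquad j=1,\dots,d. \tag{5.2}
$$
Given $(A,s)$, let $\bar k_j$ be the largest integer satisfying the $j$-th inequality, and write $k=\bar k-m$ with $m\ge0$. The triple $(m,A,s)$ determines $k$, and
$$
W_k\le C2^{-|m|}A^{-1/\beta}s^{-1/\omega}.
$$
Put $\delta_m=2^{-|m|}\delta$. The constraint $A^2\le\delta W_k$ gives $As^{1/p}\le C\delta_m^{\rho_0}s^\gamma$. There are further constraints in each zone.

*Dense zone.* We also have $A^2s\le\kappa\delta W_k$. Hence
$$
As^{1/p}\le C\delta_m^{\rho_0}s^\gamma(1\wedge\kappa/s)^{\rho_0}.
$$

*Tail zone.* The same constraint and $As\le C$ give
$$
As^{1/p}\le C\min\{(\kappa\delta_m)^{\rho_0}s^{\gamma-\rho_0},\ s^{1/p-1}\}.
$$

*Sparse zone.* By (5.2), $s\ge V_k\ge cA^{1/\beta_0}s^{1/\omega_0}$. Together with $A\le C$, this gives $A\le Cs^\tau$. Hence
$$
As^{1/p}\le C\min\{s^{\tau+1/p},\ \delta_m^{\rho_0}s^\gamma\}.
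$$

For fixed $(m,s)$ the sum over $A$ is geometric. In each zone the bound is the minimum of a positive and a negative power of $s$. Its sum over dyadic $s$ is therefore at most a constant times the value at the crossing point. These values are $\delta_m^{\rho}\kappa^\gamma$, $(\kappa\delta_m)^\rho$ and $\delta_m^\rho$, respectively. Summing over $m$ proves the lemma. ∎
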